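# The Finite-Length Gain of Tree-Structure Expectation Propagation for LDPC Decoding over the BEC

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much the tree-structure expectation propagation (TEP) decoder gains over belief propagation (BP) on the binary erasure channel. Consider a low-density parity-check ensemble of length $n$, with bounded degrees and a single nondegenerate critical point, used within $O(n^{-1/2})$ of its threshold. We prove that, up to $o(n^{-1/6})$, the probability of a TEP failure of linear size equals that of BP on a channel whose erasure probability is smaller by $\gamma n^{-2/3}$. The constant $\gamma$ is positive, and we identify it through a Brownian limit. The gain in error probability therefore has exact order $n^{-1/6}$. This is larger, by a factor of order $n^{1/3}$, than the gain in the empirical scaling law of Olmos, Murillo-Fuentes and Pérez-Cruz. We also prove that the two decoders have the same threshold whenever the degrees are bounded and at least two, and some checks have degree at least three.

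## I. Introduction

Low-density parity-check (LDPC) codes [1] are usually decoded by belief propagation (BP). Over the binary erasure channel (BEC), BP is equivalent to the *peeling decoder* (PD), which solves checks of degree one until none is left. Differential equations for the residual graph give its threshold $\epsilon^*$ [2], [3].

At finite length $n$, the waterfall region is described by *scaling laws* (SLs). For ensembles with one critical point, Amraoui, Montanari, Richardson and Urbanke [4] proved that the probability of a large BP failure tends to $\mathcal Q(z/\alpha)$. Here $z=\sqrt n(\epsilon^*-\epsilon)$ and $\mathcal Q$ is the Gaussian tail function. They also conjectured a correction that moves the curve by order $n^{-2/3}$. Dembo and Montanari [5] established this correction for left-regular Poisson ensembles.

Olmos, Murillo-Fuentes and Pérez-Cruz [6] derived a stronger peeling algorithm from tree-structure expectation propagation. Their TEP decoder also eliminates checks of degree two. On the basis of differential equations and simulations, they proposed an SL of the form

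$$P_{\rm TEP}(\epsilon)\approx\mathcal Q\Big(\frac z\alpha+\frac{\rm const}{\sqrt n}\Big),\tag{1}$$

which is the BP curve moved by order $1/n$ in $\epsilon$. They found no threshold gain in the ensembles they examined, and left open whether some practical ensemble has one.

In this paper we prove an SL for the TEP gain, and its order differs from that in (1). For bounded degrees, a single nondegenerate critical point and bounded $z$, Theorem 2 shows that the probabilities of a large failure satisfy

$$P_{\rm TEP}(\epsilon)=P_{\rm BP}(\epsilon-\gamma n^{-2/3})+o(n^{-1/6}),\qquad 0<\gamma<\infty .$$

If there are no variables of degree two, the same holds for the block error probabilities. Theorem 1 answers the threshold question in the negative for the standard bounded-degree ensembles of Section II-B, with no assumption on their critical points.

The larger gain has a simple origin. At the critical point, the checks of degree two form a *critical* random graph, whose largest components have order $n^{2/3}$ variables. Order $n^{1/3}$ checks of degree three have two edges into such a component, and each of them gives the TEP decoder a new bit. The derivation of (1) takes the number of such bits to be bounded.

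Section II fixes the decoder and the ensembles. Section III bounds the graph evolution under TEP decoding and settles the threshold. Section IV states and proves the SL, and Section V concludes. The four lemmas are proved in the appendices.

## II. TEP Decoding for the BEC

### A. The TEP decoder

The decoder of [6] maintains a partition of the variables into *classes*, within which all relative values are known. One class consists of the decoded variables. To *reduce* a check, discard its edges to decoded variables and cancel pairs of edges that lead to the same class. If one edge remains, its class is decoded. If two remain, their classes are merged.

Call a partition *closed* if no check reduces to one or two edges. A partition that refines a closed one, with its decoded class inside the decoded class of the latter, still does so after an iteration. Hence the output is the finest closed partition in which the received bits are decoded. It does not depend on the processing order, as was shown in [6]. It can only improve when known bits or checks are added. In particular, we may run the PD first.

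### B. LDPC ensembles and residual graphs

A code is drawn by matching variable sockets and check sockets uniformly at random, with edge degree distribution $(\lambda,\rho)$. Throughout, $\lambda$ and $\rho$ are fixed polynomials with $\lambda(0)=\rho(0)=0$ and $\deg\rho\ge2$. Let $d$ be the largest node degree and $\Lambda$ the average variable degree.

The letters $c,C$ denote positive constants independent of $n$, and $n$ is large. We write *w.o.p.* for "with probability at least $1-e^{-n^c}$". Such exceptions are ignored in expectations of polynomially bounded quantities.

The *counts* of a residual graph are the numbers $V_i$ of variables of degree $i$ and the numbers $R_j$ of edges at checks of degree $j$. With $E=\sum_jR_j$, define the *branching ratio*

$$\nu=\frac{R_2}{E}\sum_i\frac{i(i-1)V_i}{E}.$$

We use three standard facts [2]–[4], valid while a fixed positive fraction of the variables remains.

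**(P1)** Given the history of the PD, the residual graph is a uniform matching with its counts. An iteration removes one variable and changes the counts by bounded amounts. The mean change is a smooth function of the normalized counts, up to $O(1/n)$. For $R_1$ it is $\nu-1+O((R_1+1)/n)$.

**(P2)** Put $x=\epsilon\lambda(y)$ and $\psi_\epsilon(y)=y-1+\rho(1-x)$. With $y$ decreasing from $1$, the associated differential equations have the solution

$$V_i=\Lambda n\epsilon\frac{\lambda_iy^i}{i},\qquad R_1=\Lambda nx\,\psi_\epsilon(y),\qquad R_j=\Lambda n\frac{x^j\rho^{(j-1)}(1-x)}{(j-1)!}\quad(j\ge2).\tag{2}$$

Along this solution, $\nu=1-\psi_\epsilon'(y)$. The BP threshold is $\epsilon^*=\sup\{\epsilon\le1:\psi_\epsilon>0\text{ on }(0,1]\}$.

**(P3)** Let $b\ge n^{0.51}$. Suppose that the initial counts are within $b$ of a solution, and that the PD is interrupted at most $b$ times to remove some other variable. Then w.o.p. the counts stay within $Cb$ of that solution, compared at equal numbers of variables. This follows from (P1) by the inequalities of Azuma and Gronwall.

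The graph at which the PD stops is called the *core*.

### C. Connection to previous works

The finite-length approximation of [6] is also developed in [7]. The decoder is extended to maximum-likelihood decoding in [8]. We know of no earlier proof of the order of the TEP gain. Zhu [9] showed that redundant checks up to a certain logarithmic weight do not raise the peeling threshold of random regular codes. The TEP decoder has no such weight restriction, since it may add up any number of checks.

We use Aldous's limit for critical random graphs [10], in the form proved for given degrees by Dhara, van der Hofstad, van Leeuwaarden and Sen [11]. Brownian motion with parabolic drift describes critical peeling in [4], [5] and in Goldschmidt's work on identifiable vertices [12]. Lemma 1 uses the switching method [13], and Appendix D uses the classical device of sprinkling. The new ingredients are the limiting system of equations in Section IV-A and the proof that it decides TEP decoding.

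## III. Graph Evolution under TEP Decoding

### A. Evolution in one iteration

Fix the counts of the core, and expose all edges at its checks of degree two. These checks join the variables into *clusters* $C_1,C_2,\dots$, listed by decreasing size. Put $A_J=C_1\cup\dots\cup C_J$. The other checks and their edges are called *heavy*. Their sockets are matched uniformly to the remaining variable sockets. A heavy check is *$J$-inner* if all its edges lead to $A_J$.

We start the TEP decoder with the clusters as classes, and expose heavy edges only when they are removed. The degree of a heavy check now means its number of unexposed sockets. For bookkeeping, decoded classes are kept separate from each other. There are four operations.

- *Merging:* expose the two edges of a check of degree two, and unite their classes.
- *Cleaning*, done at the start and after each merging: go through the pairs of unexposed sockets of each check, and ask whether both lead to the same class. If so, expose and cancel the pair.
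- *Decoding:* expose the edge of a check of degree one, and declare its class decoded.
- *Stripping*, done after each decoding: expose all edges of that class.

For one fixed $J$, we also allow a *trial*. It asks whether a check of degree one or two is $J$-inner, and processes the check only if it is. When no trials are used, take $J=0$.

Let $H$ be the sum of the squared sizes of all classes, with initial value $H_0$. Let $M$ be the number of decoded variables and $D$ the number of cancellations. At most $D+dM$ heavy checks have reached degree two or less. Hence at most $C(D+M)$ heavy edges are exposed.

**Lemma 1.** *Let the core have at least $\kappa n$ heavy edges. There are $c_0,C>0$, depending only on $\kappa$ and $d$, with the following property. Suppose that $D+M$, $|A_J|$ and all class sizes are at most $c_0n$. Then, given the history, $k\in\{1,2\}$ prescribed unexposed check sockets lead to $k$ prescribed variables with probability at most $(C/n)^k$.*

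*Proof:* See Appendix A. ∎

Summing over the variables gives the following conditional bounds for a decoding, a merging and a cleaning, respectively:

$$\mathbb E[\Delta M]\le C\frac Hn,\qquad \mathbb E[\Delta H]\le C\Big(\frac Hn\Big)^2,\qquad \mathbb E[\Delta D]\le C\frac{\Delta H}n.\tag{3}$$

In the last bound, $\Delta H$ is the increment in the preceding merging, or $H_0$ for the first cleaning. Indeed, there are $O(n)$ pairs of sockets to examine, and a pair can cancel only if its two variables have just entered a common class.

### B. The asymptotic limit

The bounds (3) show that a subcritical core leaves the TEP decoder little to do.

**Lemma 2.** *Let the core have at least $\kappa n$ heavy edges and $\nu\le1-g$, where $g^3n\ge1$. The TEP decoder decodes $m$ or more of its variables with probability at most*

$$\frac C{g^3n}+\frac C{g^2m},$$

*where $C$ depends only on $\kappa$ and $d$.*

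*Proof:* See Appendix B. ∎

Let $\epsilon_{\rm TEP}$ be the supremum of those $\epsilon$ for which the fraction of bits left by the TEP decoder tends to zero in probability.

**Theorem 1.** *Every ensemble of Section II-B has $\epsilon_{\rm TEP}=\epsilon^*$. Moreover, for all but finitely many $\epsilon\in(\epsilon^*,1)$, the probability that the TEP decoder recovers at least $m$ more bits than BP is at most $C_\epsilon/m$, uniformly in $n$.*

*Proof:* For $\epsilon\in(\epsilon^*,1)$, let $y\in(0,1)$ be the largest zero of $\psi_\epsilon$. Since $\psi_\epsilon(1)>0$, we have $\psi_\epsilon'(y)\ge0$. Equality makes $\epsilon$ a critical value of the nonconstant rational function $x/\lambda(1-\rho(1-x))$, so it occurs for finitely many $\epsilon$.

For any other $\epsilon$, the function $\psi_\epsilon$ changes sign at $y$. By (P3), the counts of the core are then w.o.p. within $o(n)$ of (2) at $y$. The core thus has a linear number of heavy edges and $\nu\le1-\psi'_\epsilon(y)/2$. Lemma 2 gives the second claim, and hence $\epsilon_{\rm TEP}\le\epsilon^*$ by monotonicity. The reverse inequality is immediate. ∎

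## IV. TEP Decoding in the Finite-Length Regime

### A. The scaling law

**Definition 1.** An ensemble has a *single nondegenerate critical point* if $\epsilon^*<1$, $\psi_{\epsilon^*}'(0)>0$, and $\psi_{\epsilon^*}$ has exactly one zero $y^*$ in $(0,1]$, with $\psi_{\epsilon^*}''(y^*)>0$.

This includes the regular $(l,r)$ ensembles with $3\le l<r$. The *critical counts* are given by (2) at $(\epsilon^*,y^*)$, and $v^*n$ denotes their number of variables. Put $x^*=\epsilon^*\lambda(y^*)$. When arguments are omitted, $\lambda$ and its derivatives are evaluated at $y^*$, and those of $\rho$ at $1-x^*$.

Tangency gives $\epsilon^*\lambda'\rho'=1$, that is, $\nu=1$. Also $\lambda''>0$, since otherwise $\psi_{\epsilon^*}$ would be convex and would vanish on $[0,y^*]$. Define

$$\ell=\Lambda nx^{*2}\rho',\qquad \sigma^2=\frac{\lambda''x^{*2}\rho'^2}{\lambda},\qquad \theta=\frac{\rho''\lambda'}{\rho'^2\lambda''},\qquad a=\Big(\frac\ell\sigma\Big)^{2/3},\qquad h=\frac\ell a .$$

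At the critical counts, $R_2=\ell$ and $R_3=\theta\sigma^2\ell/2$, and $\sigma^2$ is the variance of an increment of $R_1$. The scales $a$ and $h$ are constant multiples of $n^{2/3}$ and $n^{1/3}$. Since $\psi_{\epsilon^*}''(y^*)=\epsilon^*\rho'\lambda''(\theta-1)$, we have $\theta>1$.

Let $B$ be a two-sided standard Brownian motion. For $t\in\mathbb R$, let $\xi_1\ge\xi_2\ge\cdots$ be the lengths of the excursions of $B(u)+tu-u^2/2$, $u\ge0$, above its running minimum. Almost surely all $\xi_i$ are positive, $\sum\xi_i^2<\infty$ and $\sum\xi_i=\infty$ [10].

**Definition 2.** The *limiting system* has binary unknowns $w_1,w_2,\dots$. Given $\xi$, each ordered triple $(i,j,k)$, with repetitions allowed, independently carries a Poisson number of checks on $w_i+w_j+w_k$, with mean $\theta\xi_i\xi_j\xi_k/6$. Let $\Pi_J$ be the output of the TEP decoder on the checks whose indices are all at most $J$. Let $\Pi$ be the increasing limit of these partitions. We write $p_\theta(t)$ for the probability that every unknown is decoded in $\Pi$.

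Finally, put $X(u)=B(u)+(\theta-1)u^2/2$. Define a nonzero, atomless, locally finite measure $\mu_\theta$ and two constants by

$$\mu_\theta\big((s,s']\big)=\mathbb E\Big[\min_{u\le s}X(u)-\min_{u\le s'}X(u)\Big],$$

$$\Gamma(\theta)=\int_{\mathbb R}p_\theta\big((\theta-1)s\big)\,\mu_\theta(ds),\qquad \gamma=\frac1\lambda\Big(\frac{\epsilon^*\lambda''}{\Lambda^2}\Big)^{1/3}\Gamma(\theta).\tag{4}$$

Equivalently, $\gamma n^{-2/3}=\epsilon^*\Gamma(\theta)/a$. The function $\Gamma$ is the same for all ensembles. For the $(3,6)$ ensemble, $\theta\approx2.82$ and $\gamma\approx0.753\,\Gamma(\theta)$.

Fix $\delta\in(0,v^*)$. As in [4], a decoder *fails* if it leaves at least $\delta n$ bits undecoded, and *succeeds* otherwise. Let $P_{\rm BP}(\epsilon)$ and $P_{\rm TEP}(\epsilon)$ be the failure probabilities, averaged over the ensemble. By [4, Lemma 3.1], there is $\alpha>0$ such that, for each fixed $z$,

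$$P_{\rm BP}(\epsilon^*-z/\sqrt n)\longrightarrow\mathcal Q(z/\alpha).\tag{5}$$

**Theorem 2.** *Let an ensemble of Section II-B have a single nondegenerate critical point. Then $0<\gamma<\infty$. Uniformly for $z=\sqrt n(\epsilon^*-\epsilon)$ in bounded sets,*

$$P_{\rm TEP}(\epsilon)=P_{\rm BP}\big(\epsilon-\gamma n^{-2/3}\big)+o(n^{-1/6}),\tag{6}$$

$$P_{\rm BP}(\epsilon)-P_{\rm TEP}(\epsilon)=\frac{\gamma\,e^{-z^2/(2\alpha^2)}}{\alpha\sqrt{2\pi}}\,n^{-1/6}+o(n^{-1/6}).\tag{7}$$

*If all variable degrees are at least three, both formulas also hold for the ordinary block error probabilities.*

The proof first finds where BP stops, and then finds the probability that the TEP decoder succeeds from there.

### B. The BP decoder near the critical point

If BP fails, define $S$ so that the core has $v^*n-Sa$ variables. Otherwise put $S=\infty$.

**Lemma 3.** *For bounded $z$, the following hold.*

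1. *W.o.p., if $S<\infty$, then $|S|a\le n^{0.78}$, the counts of the core are within $C(|S|a+n^{0.55})$ of the critical counts, and $(\nu-1)a/h=(\theta-1)S+o(1)$.*
2. *For $s\ge1$, $\ \mathbb P(-s<S<\infty)\le Cs^2n^{-1/6}$. Also, $\lim_{s\to\infty}\limsup_n n^{1/6}\,\mathbb P(s<S<\infty)=0$.*
3. *For fixed $s<s'$,*
$$\mathbb P(s<S\le s')=\frac{\epsilon^*}{a}P_{\rm BP}'(\epsilon)\,\mu_\theta\big((s,s']\big)+o(n^{-1/6}).$$

*Proof:* See Appendix C. ∎

### C. The TEP decoder near the critical point

A sequence of core counts is *$t$-critical* if it is within $O(n^{2/3})$ of the critical counts and $(\nu-1)a/h\to t$. Such sequences exist for every $t$. To get one, take (2) at $\epsilon^*$ with $v^*n-ta/(\theta-1)$ variables, and adjust the counts by $O(n^{1/3})$ so that $R_1=0$.

**Lemma 4.** *On uniform cores with $t$-critical counts, the success probability of the TEP decoder tends to $p_\theta(t)$. Moreover, $p_\theta(t)>0$.*

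*Proof:* See Appendix D. ∎

*Proof of Theorem 2:* It suffices to treat sequences along which $z$ converges. Differentiating the binomial law of the number of erasures gives $|P_{\rm BP}''|\le Cn$ near $\epsilon^*$. So the functions of $z$ in (5) have bounded second derivatives, and their first derivatives converge:

$$n^{-1/2}P_{\rm BP}'(\epsilon)\longrightarrow\frac{e^{-z^2/(2\alpha^2)}}{\alpha\sqrt{2\pi}}.\tag{8}$$

Let $q_n$ be the success probability of the TEP decoder, given the counts of the core. Then

$$P_{\rm BP}(\epsilon)-P_{\rm TEP}(\epsilon)=\mathbb E[q_n;\,S<\infty].$$

Fix a large $T$ and split the range of $S$ into three parts.

For $S\le-T$, Lemma 3.1 gives $1-\nu\ge c|S|n^{-1/3}$. Success requires decoding at least $cn$ variables, so Lemma 2 gives $q_n\le C|S|^{-3}$. By Lemma 3.2, this range contributes at most

$$C\sum_{i\ge0}(2^iT)^{-3}(2^{i+1}T)^2n^{-1/6}\le CT^{-1}n^{-1/6}.$$

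The range $T<S<\infty$ is also controlled by Lemma 3.2. Its contribution, multiplied by $n^{1/6}$, vanishes as $n\to\infty$ and then $T\to\infty$.

Conditioned on $-T<S\le T$, the law of $S$ converges weakly to the normalized restriction of $\mu_\theta$, by Lemma 3.3 and (8). Realize this convergence almost surely. If $S\to s$, the counts are $(\theta-1)s$-critical by Lemma 3.1, so $q_n\to p_\theta((\theta-1)s)$ by Lemma 4. By bounded convergence, this range contributes

$$\frac{\epsilon^*}aP_{\rm BP}'(\epsilon)\int_{-T}^Tp_\theta\big((\theta-1)s\big)\,\mu_\theta(ds)+o(n^{-1/6}).$$

The two tail estimates bound these integrals uniformly in $T$, so $\Gamma(\theta)<\infty$. Lemma 4 gives $\Gamma(\theta)>0$. Letting $T\to\infty$, we obtain

$$P_{\rm BP}(\epsilon)-P_{\rm TEP}(\epsilon)=\gamma n^{-2/3}P_{\rm BP}'(\epsilon)+o(n^{-1/6}).$$

Now (8) gives (7), and Taylor's formula with $|P''_{\rm BP}|\le Cn$ gives (6).

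For the last statement, note that the bits left by either decoder form a stopping set. A set of $s$ variables with $e\ge3s$ edges is a stopping set only if these edges meet at most $e/2$ checks. For small $s/n$, a union bound over sets of checks bounds this probability by $(Ce/n)^{e/2}\le(C's/n)^{3s/2}$. Hence, for small $\delta$, a nonempty stopping set of size below $\delta n$ exists with probability at most

$$\sum_{1\le s\le\delta n}\binom ns(C's/n)^{3s/2}=O(n^{-1/2}).\qquad∎$$

## V. Conclusions

For the bounded-degree ensembles considered here, eliminating checks of degree two never moves the threshold. With a single nondegenerate critical point, it moves the waterfall by $\gamma n^{-2/3}$, the same order as the finite-length correction to BP itself. Apart from an explicit factor, $\gamma$ depends on the ensemble only through $\theta$. The result is asymptotic and does not assess the accuracy of (1) at a given short length. We have characterized $\Gamma(\theta)$ by (4), but have not evaluated it numerically or in closed form.

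## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, pp. 569–584, 2001.

[3] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[4] A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, "Finite-length scaling for iteratively decoded LDPC ensembles," *IEEE Trans. Inf. Theory*, vol. 55, pp. 473–498, 2009. Numbering as in arXiv:cs/0406050.

[5] A. Dembo and A. Montanari, "Finite size scaling for the core of large random hypergraphs," *Ann. Appl. Probab.*, vol. 18, pp. 1993–2040, 2008.

[6] P. M. Olmos, J. J. Murillo-Fuentes, and F. Pérez-Cruz, "Tree-structure expectation propagation for LDPC decoding over the BEC," arXiv:1201.0715, 2012.

[7] P. M. Olmos, F. Pérez-Cruz, L. Salamanca, and J. J. Murillo-Fuentes, "Finite-length analysis of the TEP decoder for LDPC ensembles over the BEC," in *Proc. IEEE ISIT*, 2012, pp. 2346–2350.

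[8] L. Salamanca, P. M. Olmos, J. J. Murillo-Fuentes, and F. Pérez-Cruz, "Tree expectation propagation for ML decoding of LDPC codes over the BEC," *IEEE Trans. Commun.*, vol. 61, 2013.

[9] J. Zhu, "Limits of weight-bounded redundant checks for peeling decoding of random regular LDPC codes," arXiv:2610.05260, 2026.

[10] D. Aldous, "Brownian excursions, critical random graphs and the multiplicative coalescent," *Ann. Probab.*, vol. 25, pp. 812–854, 1997.

[11] S. Dhara, R. van der Hofstad, J. S. H. van Leeuwaarden, and S. Sen, "Critical window for the configuration model: finite third moment degrees," *Electron. J. Probab.*, vol. 22, 2017. Numbering as in arXiv:1605.02868.

[12] C. Goldschmidt, "Critical random hypergraphs: the emergence of a giant set of identifiable vertices," *Ann. Probab.*, vol. 33, 2005.

[13] B. D. McKay, "Subgraphs of random graphs with specified degrees," *Congr. Numer.*, vol. 33, pp. 213–223, 1981.

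## Appendix A. Conditional Edge Probabilities. Proof of Lemma 1

Given the history, the matching is uniform among those that contain the exposed edges and respect the negative answers. A negative answer has one of two forms: two sockets of a check lead to different classes of the current or an earlier partition, or a check is not $J$-inner.

Take such a matching in which the unexposed check socket $s$ is joined to the variable socket $u$. Choose another unexposed edge $(s',u')$ whose check has no edge into $A_J$, and no edge into any current class met by the check of $s$. These conditions exclude at most $(d^2+d^3)c_0n$ edges. For small $c_0$, at least $\kappa n/2$ choices remain.

Replace the two edges by $(s,u')$ and $(s',u)$. Each moved socket now leads to a class met by no other socket of its check. Both checks have an edge outside $A_J$. All negative answers are therefore respected.

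The new matching determines the old one and the choice made, since $s'$ is the partner of $u$. Hence $s$ is joined to $u$ with probability at most $2/(\kappa n)$. A variable has at most $d$ sockets, which proves the case $k=1$. For $k=2$, treat the first edge as exposed and repeat the argument. ∎

## Appendix B. Subcritical Cores. Proof of Lemma 2

### A. A bound given the clusters

Put $\chi=H_0/n$, so that $\chi\ge c$. We claim that, given the clusters, the probability in the lemma is at most

$$C(\chi^3/n+\chi^2/m).\tag{9}$$

We may assume $\chi^3\le n$. Give mergings priority over decodings. A stripping then occurs only when no check has degree two, and it removes at most one edge from each check. So a check can reach degree one only through a cancellation. There are thus at most $D$ decodings and at most $D+dM$ mergings.

Stop as soon as $H>2H_0$ or $D+M>c_0n$. Until then, classes have size $O(n^{2/3})$, and Lemma 1 applies. Summing (3) over the operations performed gives, in turn,

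$$\mathbb ED\le C\chi,\qquad \mathbb EM\le C\chi^2,\qquad \mathbb E[H-H_0]\le C\chi^4 .$$

Markov's inequality, applied to both stopping conditions and to the event $M\ge m$, proves (9).

### B. Moments of the cluster sizes

Explore a cluster one variable socket at a time. Suppose that $e$ edges are exposed. The next socket leads, through a check of degree two, to a new variable of degree $i$ with probability at most $R_2\,iV_i/(E-e-1)^2$. In that case it produces $i-1$ new sockets.

While $e\le cgn$, the exploration is therefore dominated by a branching process with bounded offspring of mean at most $1-g/2$. Its total progeny satisfies $Z=1+Z_1+\dots+Z_N$, where $N$ is the offspring number and the $Z_i$ are independent copies of $Z$. Expanding the $k$th power and using induction gives $\mathbb EZ^k\le C_kg^{1-2k}$.

Take $b=c'gn$, with $c'$ so small that this domination holds during three successive explorations, each stopped once it exceeds $b$ variables. Let $\mathcal G=\{|C_1|\le b\}$. A given variable lies in a cluster larger than $b$ with probability at most $C/(gb)$. Hence

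$$\mathbb P(\mathcal G^c)\le\frac{Cn}{gb^2}\le\frac C{g^3n}.$$

Put $s_i=|C_i|^2$. Distinguishing whether $s_1\le H_0/6$, we get

$$H_0^3\le2\sum_{i,j,k\text{ distinct}}s_is_js_k+216\sum_is_i^3.$$

The first sum equals the sum, over triples of variables in distinct clusters, of the product of their cluster sizes. Exploring these clusters in succession bounds its expectation on $\mathcal G$ by $Cn^3g^{-3}$. By the fifth moment of $Z$, the second sum has expectation on $\mathcal G$ at most $Cng^{-9}\le Cn^3g^{-3}$.

Thus $\mathbb E[\chi^3;\mathcal G]\le Cg^{-3}$, and $\mathbb E[\chi^2;\mathcal G]\le Cg^{-2}$ by Hölder's inequality. Averaging (9) completes the proof. ∎

## Appendix C. Where BP Stops. Proof of Lemma 3

### A. One process for all erasure counts

Order the bits uniformly at random and erase the first $K$. The channel corresponds to an independent binomial choice of $K$. Its mass function $\pi$ satisfies

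$$\pi(K)\le Cn^{-1/2},\qquad|\pi(K+1)-\pi(K)|\le C/n.\tag{10}$$

W.o.p. this choice lies between $K_\pm=\lfloor\epsilon^*n\pm n^{0.55}\rfloor$.

Start the PD with $K=K_+$. Whenever it is stuck, lower $K$ by one, which reveals a bit, and resume. This process visits the core of each successive $K$. Call the removal of a revealed variable a *forced* step, and a PD iteration a *free* step. Time $m$ is the moment when $\lfloor v^*n\rfloor-m$ variables remain. We finish when fewer than $\delta n$ remain.

We have $\partial_\epsilon\psi_\epsilon<0$ in the relevant range. Applying (P3) with $b=n^{0.51}$ at $K_-$ and at $K_+$ shows that, w.o.p., the process finishes without lowering $K$ below $K_-$ and is first stuck before time $-n^{0.77}$.

There are then $O(n^{0.55})$ forced steps. By (P3), the counts stay within $Cn^{0.55}$ of the solution at $\epsilon^*$. On that solution $R_1\ge cm^2/n-O(1)$. So the PD can be stuck only in the *window* $|m|\le n^{0.78}$. Inside the window, expanding (2) gives

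$$\nu-1=(\theta-1)\sigma^2m/\ell+O(n^{-0.44}),\qquad R_1=O(n^{0.56}).\tag{11}$$

Since $\sigma^2a/\ell=h/a$, this proves part 1.

### B. Reflection

Write $R_1(m)=Y(m)+F(m)$, where $F$ collects the increments of the forced steps. Put $X_n(u)=(Y(\lfloor ua\rfloor)-Y(0))/h$. All minima below are restricted to the window.

In a free step, the increment of $Y$ has the mean given by the first formula of (11), and variance $\sigma^2+o(1)$. The forced steps number $o(a)$. The drift they omit between times $0$ and $m$ is $O(n^{-0.45}|m|)$. If the concentration estimates ever fail, continue $Y$ with independent bounded increments having the stated mean and variance.

The martingale functional central limit theorem gives $X_n\Rightarrow X$ on compact sets. This also holds conditionally on the history up to time $-n^{0.7}$. Maximal inequalities on dyadic intervals give, throughout the window,

$$\big|X_n(u)-(\theta-1)u^2/2\big|\le U(1+|u|),\tag{12}$$

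where $U\ge1$ has moments of every order bounded uniformly in $n$.

We have $R_1\ge0$. The process $F$ is nondecreasing, and it increases only from states with $R_1=0$, by at most $d$. Hence, once the PD has been stuck,

$$F(m)=-\min_{m'\le m}Y(m')+O(1).$$

A revealed bit is uniform among the $K$ erased bits. If $V$ variables remain, it is one of them with probability $V/K$. It then creates $R_2/V+O(1/n)$ checks of degree one on average. So each lowering of $K$ adds $(1+o(1))\ell/(\epsilon^*n)$ to $F$ in conditional mean. By Azuma's inequality and a union bound, w.o.p. every run of $G$ consecutive lowerings adds $(1+o(1))G\ell/(\epsilon^*n)+O(n^{0.1})$.

Let $G(s,s')$ be the number of values of $K$ whose core has a finite $S$ in $(s,s']$. For $sa\ge-n^{0.77}$, we conclude that

$$G(s,s')=(1+o(1))\frac{\epsilon^*n}a\Big[\min_{u\le s}X_n(u)-\min_{u\le s'}X_n(u)\Big]+O(n^{0.1}).\tag{13}$$

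By (12), for $s\ge1$ and $sa\le n^{0.77}$,

$$G(-s,\infty)\le Cn^{1/3}(s^2+U^2),\qquad G(s,\infty)\le Cn^{1/3}U^2\mathbf 1\{U\ge cs\}+Cn^{0.1}.\tag{14}$$

Together with (10), this proves part 2. For larger $s$, the first bound of part 2 is trivial.

### C. The local limit

Let $K^\circ$ be the value of $K$ on reaching time $-n^{0.7}$, and let $K^\dagger$ be the least $K$ for which BP fails. By (14), both $K^\dagger$ and all values counted by $G(s,s')$ lie within a distance of $K^\circ$ whose $L^2$ norm is $O(n^{0.4})$. So (10) gives

$$\mathbb P(s<S\le s')=\mathbb E\big[\pi(K^\circ)G(s,s')\big]+O(n^{0.4+1/3-1}).$$

The error term is $o(n^{-1/6})$. By (12), the minimizers in (13) are tight and the bracket is uniformly integrable. The variable $\sqrt n\,\pi(K^\circ)$ is bounded and is determined at time $-n^{0.7}$. The conditional convergence of $X_n$ therefore yields

$$\mathbb P(s<S\le s')=\frac{\epsilon^*n}a\,\mathbb E[\pi(K^\circ)]\,\mu_\theta\big((s,s']\big)+o(n^{-1/6}).$$

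Finally, $P_{\rm BP}(\epsilon)=\mathbb P(K\ge K^\dagger)$, and the law of $K^\dagger$ does not depend on $\epsilon$. Differentiating the binomial tail gives

$$P_{\rm BP}'(\epsilon)=\epsilon^{-1}\,\mathbb E[K^\dagger\pi(K^\dagger)]=n\,\mathbb E[\pi(K^\circ)]+o(\sqrt n).$$

This proves part 3. ∎

## Appendix D. Critical Cores. Proof of Lemma 4

We allow a *head start* $j\ge0$. In the core, this means that $A_j$ is given to the decoder. In the limiting system, it means that $w_1,\dots,w_j$ are given. Write $i\sim k$ if $w_i$ and $w_k$ are in the same class of $\Pi$, with all decoded unknowns forming one class. Define the *potential*

$$\Phi=\sum_{i\sim k}\xi_i\xi_k .$$

### A. Convergence of finite subsystems

The variable sockets joined to checks of degree two form a uniform $R_2$-subset. Given this subset, they are paired uniformly. The clusters are thus the components of a configuration model with $(1+o(1))\ell$ half-edges.

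W.o.p. its degree frequencies are within $n^{-0.45}$ of those obtained by retaining each socket independently with probability $q=R_2/E$. The size-biased degree minus one then has mean $\nu+o(n^{-1/3})$ and variance $\sigma^2+o(1)$. The degrees are bounded, their frequencies converge, and degree one has positive limiting frequency. Under these conditions [11, Theorem 1] states, after Brownian rescaling, that

$$(|C_i|/a)_{i\ge1}\Rightarrow(\xi_i)_{i\ge1}\quad\text{in the space of square-summable sequences.}\tag{15}$$

While $o(n)$ sockets of a cluster have been explored, the next one is heavy with probability $1-q+o(1)$. It leads to a new variable with probability $q+o(1)$. Apply Azuma's inequality and a union bound over the starting variable. W.o.p., every cluster $C_i$ of size between $n^{0.6}$ and $n^{0.7}$ has $(1+o(1))|C_i|(1-q)/q$ heavy edges. This is a fraction $(1+o(1))|C_i|/\ell$ of all heavy edges.

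There are $R_3/3$ checks of degree three, and $(R_3/3)(a/\ell)^3\to\theta/6$. Fix $J$. By factorial moments, the numbers of these checks on the ordered triples from $C_1,\dots,C_J$ converge to the Poisson variables of Definition 2, jointly with (15). The expected number of $J$-inner checks of higher degree is $O(n(|A_J|/n)^4)$, which tends to zero. Hence the TEP output on the clusters and the $J$-inner checks converges to $\Pi_J$, jointly with (15).

### B. A dichotomy for the limiting system

*With any head start, almost surely $\Phi=\infty$ if and only if every unknown is decoded.*

One direction follows from $\sum\xi_i=\infty$. For the other, condition on $\xi$ and compute $\Pi$ by queries. A triple is *active* if one of its entries is decoded or two of them are in the same class. Fix an enumeration of the triples. Repeatedly query the first active triple not yet queried, and apply its check if one is present. Every triple that becomes active is eventually queried, so the limit is $\Pi$.

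Fix $r\ne s$. Let $\mathcal E$ be the event that $r$ and $s$ end undecoded and in different classes. Call a query *fatal* if a positive answer would at once decode $r$ or $s$, or merge them. Let $\tau$ be the total Poisson mean of the fatal queries made so far. Then

$$e^\tau\,\mathbf 1\{\text{all fatal queries so far were answered negatively}\}$$

is a nonnegative martingale. Hence $\tau$ stays bounded almost surely on $\mathcal E$. On $\mathcal E$, two families of triples are queried, and each such query is fatal:

- the triples $(i,r,s)$ with $i$ decoded in $\Pi$, or $i\sim r$, or $i\sim s$;
- the triples $(i,k,r)$ with $i\sim k$ in any other class.

The first family shows that three classes have finite total mass $\sum\xi_i$. The second shows that the other classes contribute a finite amount to $\Phi$. So $\Phi<\infty$ on $\mathcal E$. Consequently, on $\{\Phi=\infty\}$ there is almost surely at most one undecoded class.

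Now fix $r$ and add one check $(i,k,r)$, where $i,k\le J$ are drawn independently with probabilities proportional to $\xi$. On $\{\Phi=\infty\}$ there are at most two classes, so $i\sim k$ with probability at least $1/2$. In that case $r$ is decoded. The extra check thus raises the probability of decoding $r$ by at least

$$\tfrac12\,\mathbb P(\Phi=\infty,\ r\text{ undecoded}).$$

On the other hand, it adds one point to a Poisson process of total mean $\theta\xi_r(\sum_{i\le J}\xi_i)^2/6$. This mean tends to infinity with $J$, so the change of law tends to zero in total variation. The displayed probability is therefore zero.

### C. A large head start suffices

We show that

$$\lim_{j\to\infty}\liminf_n\ \mathbb P(\text{the PD succeeds with head start }j)=1.\tag{16}$$

Call a fixed fraction $\omega$ of the checks of degree three *spare*. First consider an auxiliary graph with no head start. In it, $k=\lfloor Ln^{1/3}\rfloor$ prescribed spare sockets act as checks of degree one. The other spare sockets are *inert*, meaning that the PD never uses them. Facts (P1) and (P3) hold with the inert sockets as one more count.

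In the differential equations, started at the critical counts, the variables and the non-spare checks of degree at least two evolve as before. An inert socket survives with probability $x/x^*$. Subtracting from the total number of edges, the solution for $R_1$ is

$$\Lambda nx\,\psi_{\epsilon^*}(y)-\omega\,\frac{\theta\sigma^2\ell}2\,\frac x{x^*}\Big(1-\frac x{x^*}\Big)^2,\qquad y\le y^*.$$

While $\delta n$ variables remain, $\psi_{\epsilon^*}(y)\ge c(y^*-y)^2$. Fix $\omega>0$ so small that this solution is at least $cm^2/n$ after $m$ iterations.

By (P3) with $b=O(n^{2/3})$, each mean increment differs from that of the solution by $O(n^{-1/3})$. Until the PD stops, therefore,

$$R_1(m)\ge k+cm^2/n-Cmn^{-1/3}+W(m),$$

where $W$ is a martingale with bounded increments. For large $L$, failure requires $W(m)\le-(k+cm^2/n)/2$ for some $m$. Kolmogorov's inequality on dyadic intervals bounds this probability by

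$$C\sum_{i\ge0}\frac{2^i}{(L+4^i)^2},\tag{17}$$

which tends to zero as $L\to\infty$.

Return to the core with head start $j$. Let $Z$ count the spare checks with exactly two edges into $A_j$. By part A and the second moment method, $Z\ge c|A_j|^2/n$ with probability $1-o(1)$. Since $\sum\xi_i=\infty$, we have $\mathbb P(Z\ge k)\to1$ as $n\to\infty$ and then $j\to\infty$.

Condition on all non-spare edges and on the spare edges at $A_j$. Let $\Sigma$ be the set of variable sockets joined to spare checks. The PD decodes the third ends of the $Z$ checks, and these form a uniform $Z$-subset of the sockets of $\Sigma$ outside $A_j$.

Generate this subset as the first $Z$ sockets outside $A_j$ in an independent uniform ordering of $\Sigma$. If $Z\ge k$, each of the first $k$ sockets of the ordering is either in this subset or in $A_j$. The PD thus knows the variables at a uniform $k$-subset of $\Sigma$. Jointly with the non-spare edges, this is exactly the information supplied in the auxiliary graph. Letting $L\to\infty$ in (17) proves (16).

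### D. Finite potential implies failure

We show that, for each head start $j$,

$$\limsup_n\ \mathbb P(\text{the TEP decoder succeeds})\le\mathbb P(\Phi=\infty).\tag{18}$$

Fix $L\ge1$. The parameters $\eta,\zeta\in(0,1)$ and $k,J\ge j$ will be chosen below. Constants may depend on $L$, but not on these four parameters.

Let $\Phi_{n,J}$ be the sum of the squared class sizes after TEP decoding with only the clusters and the $J$-inner checks. Here the decoded variables count as one class. By part A,

$$\limsup_n\mathbb P(\Phi_{n,J}>La^2)\le\mathbb P(\Phi\ge L).$$

Since $L$ is arbitrary, it suffices to make the upper limit of

$$\mathbb P\big(\Phi_{n,J}\le La^2,\ \text{the TEP decoder decodes more than }2La\text{ variables}\big)\tag{19}$$

arbitrarily small. Condition on the clusters. We may assume $H_0\le La^2$, so that $|A_i|\le\sqrt{iL}\,a$ for every $i$.

*1) Two phases.* In phase one, clean the graph, and declare decoded and strip $C_1,\dots,C_j$. Then make one trial on every check that reaches degree one or two, until no untried such check remains. Only $J$-inner checks are processed. On $\{\Phi_{n,J}\le La^2\}$ we therefore have $H\le La^2$ and $M\le La$ throughout this phase.

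In phase two, process the remaining checks in any order. An iteration of this phase is *new* if its check lost an edge earlier in phase two, or had a cancellation outside $A_J$ in the first cleaning. Otherwise it is *old*. The check of an old iteration is not $J$-inner, and all its exposed edges lead to $A_J$. So one of its remaining edges leads outside $A_J$.

For $i\in\{k,J\}$, let $T_i$ be the sum, over the variables $v\notin A_i$, of the size of the class of $v$. Stop the run as soon as one of the following fails:

$$H\le2La^2,\quad M\le2La,\quad D\le a,\quad T_k\le\eta a^2,\quad T_J\le\zeta a^2.\tag{20}$$

Also *abort*, before updating the classes, if all the edges exposed by a new merging or decoding lead to $A_k$. Lemma 1 applies to every operation performed. All expectations below refer to this stopped run.

*2) Bounds over both phases.* By (20), at most $Ca$ checks reach degree two or less before the stop. By (3), $\mathbb ED\le Cn^{1/3}$.

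Call it a *drop* when a stripping takes a check from degree two to degree one. By Lemma 1, stripping a class of size $s$ causes at most $Cas/n$ drops on average. Checks reach degree one only by cancellations and drops. So the expected number of decodings is at most $Cn^{1/3}$.

Merging two classes $G,G'$ raises $T_i$ by $|G\setminus A_i||G'|+|G'\setminus A_i||G|$. By Lemma 1, a merging or a trial therefore raises $T_i$ by at most $CT_iH/n^2\le CT_i/a$ in conditional mean. There are at most $Ca$ such operations. Dividing $T_i$ by a factor $1+C/a$ for each of them gives a supermartingale. Hence, at the end of the run,

$$\mathbb ET_i\le C\sum_{r>i}|C_r|^2.\tag{21}$$

*3) Contraction in phase two.* Let $a\bar M$ and $a^2\bar H$ be the expected increments of $M$ and $H$ in phase two. Let $n^{1/3}\bar N_1$ and $a\bar N_2$ be the expected numbers of new decodings and new mergings, including an aborted one.

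Restrict an iteration to the event that one of its edges leads outside $A_i$. By Lemma 1, a decoding then adds at most $CT_i/n$ to $M$ in mean, and a merging adds at most $CT_iH/n^2$ to $H$. This applies with $i=J$ to old iterations, and with $i=k$ to new ones that do not abort. Thus

$$\bar M\le C(\zeta+\eta\bar N_1),\qquad\bar H\le C(\zeta+\eta\bar N_2).\tag{22}$$

Next we count the new iterations. The first cleaning makes on average at most $C\zeta n^{1/3}$ cancellations outside $A_J$. Phase two has on average at most $C\bar Hn^{1/3}$ cancellations, $C\bar Mn^{1/3}$ drops, and $d\bar Ma$ stripped edges. Each new decoding can be charged to a distinct one of these cancellations or drops. Each new merging can be charged to a distinct one of these cancellations or stripped edges. Hence

$$\bar N_1+\bar N_2\le C(\zeta+\bar M+\bar H).\tag{23}$$

Fix $\eta$ small enough, depending on $L$. Then (22) and (23) give

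$$\bar M+\bar H+\bar N_1+\bar N_2\le C\zeta .$$

*4) Probability of stopping early.* By Lemma 1, the run aborts with probability at most

$$Cn^{1/3}\bar N_1\frac{|A_k|}n+Ca\bar N_2\Big(\frac{|A_k|}n\Big)^2\le Ck\zeta .$$

On $\{\Phi_{n,J}\le La^2\}$, the bounds on $H$ and $M$ in (20) can fail only through an increment of at least $La^2$ or $La$ in phase two. This has probability at most $C\zeta$. The bound on $D$ fails with probability $o(1)$. The last two bounds are controlled by (21) and Markov's inequality.

If the run is neither stopped nor aborted, the TEP decoder terminates with $M\le2La$. Averaging over the clusters and using (15), the upper limit of (19) is at most

$$C(k+1)\zeta+\mathbb E\min\Big\{1,\frac C\eta\sum_{i>k}\xi_i^2\Big\}+\mathbb E\min\Big\{1,\frac C\zeta\sum_{i>J}\xi_i^2\Big\}.$$

Choose $k$ large, then $\zeta$ small, then $J$ large. This proves (18).

### E. Completion of the proof

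Part B and (18) with $j=0$ bound the upper limit of the success probability by $p_\theta(t)$.

For the lower limit, suppose that the $J$-inner checks decode $A_j$ and that the PD succeeds with head start $j$. Then the TEP decoder succeeds, by monotonicity. By part A, as $n\to\infty$ and then $J\to\infty$, the probability of the first event tends to

$$\mathbb P(w_1,\dots,w_j\text{ are decoded in }\Pi)\ge p_\theta(t).$$

By (16), the probability that the second event fails becomes negligible as $j\to\infty$. The success probability therefore tends to $p_\theta(t)$.

It remains to prove positivity. By (16), (18) and part B, there is $j$ such that the limiting system with head start $j$ is fully decoded with probability at least $1/2$. This event does not depend on the checks on the triples $(i,i,i)$ with $i\le j$. Given $\xi$, all these triples carry checks with positive probability, independently of the event. Such a check decodes $w_i$, so together they supply the head start. Hence $p_\theta(t)>0$. ∎
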